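\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent\emph{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{intheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{Opt}}

\title{Unbounded Price of Anarchy in Sequential Sponsored Search:\\
Correlated Values with Public Prices, and Unsorted Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advertising slots can be sold one at a time by second-price auctions. Nguyen Kim Thang (2017) gave a bound of 2 on the price of anarchy (PoA) of this mechanism when the best slots are sold first, values are independent and nobody overbids. The bound of 2.927 for the generalized second-price auction, with which he compared it, allows correlated values. It is natural to ask how far the sequential guarantee extends.

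We show that neither independence nor the selling order can be dropped, even though players still do not overbid. If the values of the $n$ players may be correlated and each round's winner and price are announced, the PoA is $(\frac12+o(1))\ln n/\ln\ln n$. This holds for Bayes-Nash equilibria under any tie-breaking rule, and for sequential equilibria with a fine bid grid and ties broken by a fixed priority. Announcing the winning bids as well brings the PoA back to a constant. Finally, if slots are sold in the worst order and players may abstain, the PoA of pure subgame perfect equilibria with complete information is $\ln n+O(1)$.
\end{abstract}

\section{Introduction}

A bound on the price of anarchy (PoA), the worst ratio between the optimal welfare and the welfare of an equilibrium, is most useful when it asks little of the environment. Sponsored search offers a good example. If players do not overbid, the generalized second-price auction (GSP) has PoA at most 2.927 for every joint distribution of values \cite{CKK}. Correlation matters here, since advertisers on one keyword face the same demand.

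As an application of his duality framework, Thang \cite[Section 4.3.1]{Thang} studied a sequential alternative to GSP. Slots are sold from best to worst, each by a second-price auction, and a player leaves when it wins. He gave a PoA bound of 2 for independent values, and took it as evidence that selling sequentially need not be less efficient than selling simultaneously. In this paper we determine what becomes of this guarantee when values are correlated, and when the slots are sold in another order. In both cases no constant bound survives, and we find the growth rate together with its leading constant.

\subsection{The cost of a losing bid}
In GSP, a player who bids half its value competes for all slots at once. It does not need to know which slots are cheap, and this is why correlation is harmless \cite{LP,CKK}. In a sequential auction, a losing bid can set the price. If prices are public, the rivals see that someone has deviated and can react. So a player can count on only one attempt against the equilibrium bids. After that, it can count only on what it could secure against hostile rivals.

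Our lower bound makes both options unattractive. Many high-value players wait for poor slots, which they share at price zero. Meanwhile a block of good slots goes to players of value zero. The waiting players do not know which block this is, and a wrong guess starts a price war. Our upper bound uses just these two options as deviations, and shows that the construction is asymptotically the worst possible.

\subsection{Overview of Results}
There are $n$ players and $n$ slots. Throughout, players do not bid above their values.

\paragraph{Correlated values.}
In \cite{Thang}, players observe the outcomes of past rounds. We take an outcome to be the winner and the price.

\begin{intheorem}
Suppose that slots are sold best first, values may be correlated, and winners and prices are announced. The PoA of Bayes-Nash equilibria is $(\frac12+o(1))\ln n/\ln\ln n$. With a fine bid grid and ties broken by a fixed priority, the lower bound is attained by a sequential (hence perfect Bayesian) equilibrium.
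\end{intheorem}

Thus, in the environment for which the bound 2.927 was proved, the sequential auction is worse than GSP by an unbounded factor. The instance uses three different values. In its equilibrium the allocation does not depend on the values, and the revenue is zero.

In that equilibrium, nobody can tell whether a slot sold at price zero went to a high bid or to a low one. The auctioneer can remove this uncertainty, and doing so is enough.

\begin{intheorem}
If slots are sold best first and the winning bids are also announced, then the PoA of Bayes-Nash equilibria is at most $96$, even for correlated values.
\end{intheorem}

\paragraph{Unsorted slots.}
The selling order matters even without uncertainty. When the worst slots come first, an equilibrium can assign the slots in exactly the reverse of the optimal order.

\begin{intheorem}
Suppose that values are commonly known, bids are real numbers and players may abstain. In the worst selling order, the PoA of pure subgame perfect equilibria lies between $\ln n-\frac12$ and $\ln n+9$.
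\end{intheorem}

\subsection{Related works}
The closest work is \cite{Thang}. We know of no earlier superconstant lower bound for its auction. Paes Leme, Syrgkanis and Tardos \cite{PST} began the study of the PoA of sequential auctions. They proved constant bounds for first-price rounds with unit-demand players, and showed that second-price rounds can be arbitrarily inefficient for general unit-demand valuations. Feldman, Lucier and Syrgkanis \cite{FLS} proved a linear lower bound for first-price rounds with a mixture of additive and unit-demand players. These examples use item-specific values, whereas a player in sponsored search has one value and all players rank the slots alike. Syrgkanis and Tardos \cite{ST} treated independent private values using a bluffing deviation, which follows the equilibrium until a chosen round. Our Lemma~\ref{lem:bluff} is that deviation, in the form used in \cite{Thang}. Lemma~\ref{lem:flat} adapts the deviation of Lucier and Paes Leme \cite{LP}.

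Correlation is known to harm simultaneous item auctions \cite{BR,FFGL}, and the idea of hiding from a player which items are cheap comes from those examples. There, bidding everywhere risks paying for many items. That risk is absent here, because a player leaves after one win. We replace it with two classical devices from the theory of collusion: bid rotation \cite{MM} and punishments triggered by public prices \cite{GP}.

The analysis of public winning bids leads to a prediction problem close to the one studied by Drucker \cite{Drucker}. We solve the version we need with a quadratic potential, as in regret matching \cite{HM}.

\subsection{Organization of Paper}
Section~\ref{sec:model} gives the model and the two deviations. Section~\ref{sec:corr} treats correlated values, and Section~\ref{sec:order} treats other selling orders.

\section{Sequential Auctions and Two Deviations}\label{sec:model}

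\paragraph{Model.}
The slots have click-through rates $\beta_1\ge\dots\ge\beta_n\ge0$, with $\beta_1>0$. Each player $i$ has a private type, which includes its value per click $v_i\ge0$. The type profile is drawn from a commonly known distribution with finite support. We omit the quality factors of \cite{Thang}: they can be absorbed into values and bids, and our examples set them to 1.

Slot $j$ is sold in round $j$. Each remaining player $i$ bids at most $v_i$. A highest bidder wins and leaves. Its \emph{price} $p$ is the highest other bid, or 0 if there is none, and its utility is $u_i=\beta_j(v_i-p)\ge0$. The auctioneer then makes an announcement. We speak of \emph{public prices} when the announcement consists of exactly the winner and the price.

Bids are either arbitrary non-negative reals or the multiples of a tick. In the second case we assume that all values are multiples of the tick and that positive values are at least $n$ ticks. The game is then finite, so sequential equilibria \cite{KW} are defined. Such an equilibrium consists of strategies and beliefs. The strategies are optimal at every information set, and the pair is a limit of fully mixed strategies with their Bayesian beliefs.

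\paragraph{Formulation.}
Fix a Bayes-Nash equilibrium. Let $z_j$ be the winning bid of round $j$, and let $w_i$ be $v_i$ times the rate of the slot that $i$ gets. The expected welfare is $W=\E\sum_i w_i$, and $\Opt$ is the expected optimal welfare. For $x>0$ define
\[
B(k)=\sum_{j\le k}\beta_j,\qquad N(x)=|\{i:v_i\ge x\}|,\qquad D(x)=\sum_{j:\,z_j\ge x}\beta_j .
\]
The optimum sorts the players by value, and winners do not overbid. Hence
\begin{equation}\label{eq:layers}
\Opt=\E\int_0^\infty B(N(x))\,dx,\qquad \E\int_0^\infty D(x)\,dx=\E\sum_j\beta_jz_j\le W .
\end{equation}
Terms containing $\beta_0$ or $\beta_\infty$ are read as 0.

A \emph{stopping rule} for player $i$ is a random round $\tau\in\{1,\dots,n,\infty\}$ such that the event $\tau=j$ is determined by the type of $i$, private coins, and the announcements before round $j$. We evaluate it along the equilibrium play, even if $i$ has already left.

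\begin{lemma}\label{lem:bluff}
For every stopping rule $\tau$ of player $i$, we have $\E[w_i]\ge\E[\beta_\tau(v_i-z_\tau)^+]$.
\end{lemma}
\begin{proof}
Let $A$ be the event that $\tau<\infty$ and $i$ is still present in round $\tau$. Let $i$ follow the equilibrium, except that on $A$ it bids $v_i$ in round $\tau$ and 0 afterwards. Outside $A$ nothing changes. On $A$ the other bids of round $\tau$ are unchanged, so they are at most $z_\tau$. The equilibrium condition gives
\[
\E[w_i\one_A]\ge\E[u_i\one_A]\ge\E[\beta_\tau(v_i-z_\tau)^+\one_A].
\]
If $\tau<\infty$ and $A$ fails, then $i$ won an earlier slot, so $w_i\ge\beta_\tau v_i$.
\end{proof}

\begin{lemma}\label{lem:flat}
For $2/n\le\eta<1$, we have $\E\int_0^\infty N(x)\beta_{N(x)}\,dx\le2\ln(1/\eta)\,W+\eta\,\Opt$.
\end{lemma}
\begin{proof}
Fix $0<y\le1-\eta$. Let player $i$, when $v_i>0$, submit in every round the least allowed bid that is at least $yv_i$. It can lose only to players of value at least $yv_i$, so it wins by round $N(yv_i)$. Its price is at most $(y+1/n)v_i\le\frac{1+y}2v_i$. Therefore
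$\E[v_i\beta_{N(yv_i)}]\le\frac{2}{1-y}\E[u_i]$.
Integrate over $y$, substitute $x=yv_i$, and sum over $i$. With $N'(x)=N(x/(1-\eta))\le N(x)$, this gives
\[
\E\int_0^\infty N'(x)\beta_{N(x)}\,dx\le2\ln(1/\eta)\,W .
\]
Moreover $(N(x)-N'(x))\beta_{N(x)}\le B(N(x))-B(N'(x))$. By \eqref{eq:layers}, the expected integral of the right-hand side is $\Opt-(1-\eta)\Opt$.
\end{proof}

\paragraph{Remark.}
The proof of the bound 2 in \cite{Thang} treats the bids of the other players as independent of $v_i$, which need not hold when prices are public. A constant bound for independent types does hold in our model, by an argument in the style of \cite{ST}. Let each player $i$ privately resample the other values, and let $\tau_i$ be its rank in the resulting profile, with ties broken by index. For fixed $j$, the variables $X_{ij}=v_i\one[\tau_i=j]$ are independent. The sum $\sum_i\Pr[X_{ij}\ge x]$ equals the probability $p$ that the $j$-th largest value is at least $x$, so $\Pr[\max_iX_{ij}\ge x]\ge1-e^{-p}\ge(1-1/e)p$. Lemma~\ref{lem:bluff} now gives
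$W\ge\sum_j\beta_j\E[\max_iX_{ij}-z_j]\ge(1-1/e)\Opt-W$.
So the PoA for independent types is at most $2e/(e-1)$, and the growth found below is due to correlation.

\section{Correlated Values}\label{sec:corr}

\subsection{A Lower Bound with Public Prices}

\begin{theorem}\label{thm:lower}
Suppose that prices are public and ties go to the player of smallest index. For every large $n$ there is an instance with correlated values that has, for arbitrarily small ticks, a sequential equilibrium with
\[
\frac{\Opt}{W}\ge\Bigl(\frac12-o(1)\Bigr)\frac{\ln n}{\ln\ln n}.
\]
In this equilibrium player $j$ always receives slot $j$ at price $0$.
\end{theorem}
\begin{proof}
Fix integers $S,\omega\ge2$, to be chosen at the end, and put
\[
a=\omega S,\qquad g=\omega^3S^2,\qquad \rho=1+4/\omega,\qquad k_s=g+g^2+\dots+g^s\quad(k_0=0).
\]
We assume $n\ge g^{S+2}$, so that $n>k_{S+1}$.

\paragraph{Slots.}
For $1\le s\le S+1$, \emph{block} $s$ consists of the $g^s$ slots $k_{s-1}+1,\dots,k_s$. For $s\le S$, we call $f_s=k_{s-1}+1$ the \emph{opening round} of block $s$. Its slot has rate $a^{-s}$, and the other slots of the block have rate $(1-1/\omega)a^{-s}$. All slots of block $S+1$ have rate $a^{-S-1}$. Later slots have rate 0. For $j$ in a block $s\le S$, define $q_j$ by
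\begin{equation}\label{eq:q}
\beta_j(1-q_j)=a^{-s-1}=\beta_{k_s+1}.
\end{equation}
Thus $q_j$ is $1-\frac1{\omega S}$ or $1-\frac1{(\omega-1)S}$, and $0<q_j<1$. The tick is $1/T$, where $T\ge n$ is any multiple of $\omega(\omega-1)S$.

\paragraph{Values.}
Players $1,\dots,k_S$ are \emph{residents}. The next $g^{S+1}$ players are \emph{members}, and player $k_{S+1}+1$ is the \emph{outsider}. Nature draws a \emph{state} $s\in\{1,\dots,S+1\}$ with probability proportional to
\[
\pi_s=(a/g)^s\quad(s\le S),\qquad \pi_{S+1}=\rho\,(a/g)^{S+1}.
\]
In state $s$, residents $1,\dots,k_{s-1}$ have value $\omega$. If $s\le S$, a uniformly random set of $g^s+1$ members have value 1. If $s=S+1$, all members and the outsider have value 1. All other values are 0. Each player observes only its own value. Members of value 1 are called \emph{active}.

\paragraph{Strategies.}
The \emph{head} is the remaining player of smallest index. A public history is \emph{orderly} if each of its rounds $t$ was won by player $t$. It is \emph{alarmed} if it contains a positive price, and each of its opening rounds after the first positive price also has a positive price. The history preceding round $j$ may have one of four mutually exclusive statuses.
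\begin{description}
\item[Calm:] it is orderly, and its prices in rounds $t\le k_S$ are all 0.
\item[Alert:] $j\le k_S$, and it is orderly and alarmed.
\item[War:] $j>k_S$, and its first $k_S$ rounds form an orderly, alarmed history.
\item[Contest $s$ (for $s\le S$):] $f_s<j\le k_s+1$, the status before round $f_s$ was alert, and all rounds from $f_s$ on were won by members.
\end{description}
If an orderly, alarmed history ends in block $b\le S$, some resident of block $b$ has won at a positive price. That resident has value $\omega$, so the state exceeds $b$. This has three consequences, whatever deviations have occurred.
\begin{enumerate}
\item[(i)] In war, the state is $S+1$.
\item[(ii)] In an alert round $j$, the head has value $\omega$, unless $j=f_s$ and the state is $s$.
\item[(iii)] In contest $s$, the state is at least $s$.
\end{enumerate}

A \emph{position} consists of the values and all past bids. It is \emph{good} if its status is calm, alert or war, or if its status is contest $s$ and the state is $s$. An information set is \emph{prescribed} if it contains a good position. At prescribed information sets the bids in round $j$ are as follows.
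\begin{itemize}
\item The head bids its value.
\item Any other player of value 1 bids $q_j$ in an alert opening round, and in contest $s$ if $j\le k_s$. It bids 1 in contest $s$ if $j=k_s+1$, and in war.
\item All other bids are 0.
\end{itemize}
If everyone conforms from the start, the status stays calm and player $j$ wins slot $j$ at price 0.

\paragraph{Completion and beliefs.}
We define the remaining strategies by the usual perturbation argument \cite{Selten,KW}. Let $\varepsilon>0$ be small. At a prescribed information set, give each non-prescribed bid probability $\varepsilon^{n^2+1}$ if the player is a head of value $\omega$, and probability $\varepsilon$ otherwise. At every other information set, let a separate agent maximize the expected utility of its player, subject to giving each bid probability at least $\varepsilon$. The game among these agents has a Nash equilibrium. Let $\varepsilon\to0$ along a sequence on which the strategies and the Bayesian beliefs converge. The limit uses the prescribed bids, and admits no profitable one-round deviation at any non-prescribed information set.

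At a prescribed information set, the limit belief is supported on good positions. Only contest $s$ needs an argument. By (iii), a position that is not good has state larger than $s$. In it, the head of round $f_s$ had value $\omega$ and lost, so the position has probability $O(\varepsilon^{n^2+1})$. Now take a good position in the same information set. All its past heads of value $\omega$ won their rounds, and raising their winning bids to $\omega$ changes nothing that a remaining player has seen. The resulting good position involves at most $n^2$ bids, each of probability at least $\varepsilon$. So it has probability $\Omega(\varepsilon^{n^2})$, which proves the claim.

In a finite game with perfect recall, such a limit is a sequential equilibrium provided that no player gains by deviating at a single information set \cite{HJS}. It remains to check one-round deviations from good positions. Players of value 0 have no choice.

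\paragraph{Players of value $\omega$.}
Among good positions, these players are present only in calm and alert ones. Suppose such a player is not the head. Then the head also has value $\omega$ and wins. The player's bid can at most turn calm into alert, which leaves its own slot unchanged and does not lower its price.

Suppose it is the head. Outside alert opening rounds it wins at price 0 whatever it bids. In an alert opening round $j=f_b$, winning gives it $a^{-b}(\omega-q_j)\ge(\omega-1)a^{-b}=\omega\beta_{j+1}$. No continuation after losing can give more.

\paragraph{Players of value 1 after an alarm.}
In war, by (i), at least two players of value 1 remain in every round of positive rate, and they bid 1. So each earns 0, with or without a deviation.

Next let the state be $s\le S$, and consider the alert round $f_s$ or contest $s$. Resident $f_s$ is present, so a member of value 0 cannot have won. Hence exactly $k_s-j+2$ active members remain before round $j$, and all other remaining players have value 0. In round $k_s+1$ the last active member wins at price 0 and earns $a^{-s-1}$, the most that is still possible. In a round $j\le k_s$, each active member faces a highest rival bid of $q_j$. If it wins, it earns $a^{-s-1}$ by \eqref{eq:q}. If it loses, another active member wins and the next position is a good position of contest $s$. By backward induction, it earns $a^{-s-1}$ whatever it bids.

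In every other alert position the head bids $\omega$, by (ii). A player of value 1 cannot win. It cannot affect the next status either, because in an opening round another active member keeps the price positive. In summary, no deviation helps, and from any alert or war position a player of value 1 earns
\begin{equation}\label{eq:punish}
a^{-s-1}\ \text{ in state } s\le S,\qquad 0\ \text{ in state } S+1 .
\end{equation}

\paragraph{Players of value 1 in calm.}
If the outsider has value 1, the state is $S+1$. In every round of positive rate the head then bids at least 1 and has priority. So the outsider earns 0, whether or not it raises an alarm.

An active member earns $a^{-S-1}$ by conforming. In rounds $j>k_S$ nothing better is available. Let $j$ lie in a block $b\le S$. The calm history occurs on the equilibrium path for every value profile, so the member has learned nothing beyond its own value. Its belief in state $s$ is proportional to $\pi_s$ times the number of active members, that is, to
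\[
\mu_s=\pi_s(g^s+1)\le(1+1/g)\,a^s\quad(s\le S),\qquad \mu_{S+1}=\rho\,a^{S+1}.
\]
With these weights, conforming is worth at least $\mu_{S+1}a^{-S-1}=\rho$. Suppose it bids a positive amount instead. In a state $s\le b$ the head has value 0, so the member wins and earns at most $a^{-b}$. In a state $s>b$ it loses, sets a positive price, and earns \eqref{eq:punish}. The deviation is therefore worth at most
\[
\sum_{s\le b}\mu_sa^{-b}+\sum_{b<s\le S}\mu_sa^{-s-1}
\le\Bigl(1+\frac1g\Bigr)\Bigl(\frac a{a-1}+\frac Sa\Bigr)
\le\Bigl(1+\frac1{\omega^3}\Bigr)\Bigl(1+\frac3\omega\Bigr)\le\rho .
\]
So we have a sequential equilibrium.

\paragraph{Price of Anarchy.}
We use the weights $\pi_s$ without normalizing them. In state $s\le S$ the active members can fill block $s$, which gives welfare at least $(1-1/\omega)(g/a)^s$. Hence the weighted optimum is at least $(1-1/\omega)S$.

In the equilibrium, the residents contribute at most $\omega\sum_{b<s}(g/a)^b\le2\omega(g/a)^{s-1}$ in state $s$. Since $g/a=\omega^2S$ and $\rho\le3$, their weighted total is at most $2(S+\rho)/(\omega S)\le8/\omega$. The members contribute $\sum_s\mu_sa^{-S-1}\le\rho+4/a\le1+8/\omega$. Thus
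\[
\frac{\Opt}{W}\ge\frac{1-1/\omega}{1+16/\omega}\,S .
\]
Take $\omega=\lceil\ln\ln n\rceil$ and $S=\lfloor\ln n/(2\ln\ln n+3\ln\omega)\rfloor-2$. As $S\le\ln n$, we have $g^{S+2}\le n$, and the theorem follows.
\end{proof}

\paragraph{Remark.}
For Bayes-Nash equilibria, the same bound holds with real bids, positive values and any tie-breaking rule. Replace the value 0 by a sufficiently small positive number. Use the bids above whenever the history has a status. At other histories, let the head bid its value and everyone else bid 0. Player $j$ still wins slot $j$ at price 0, now without a tie. If player $i$ is not an active member, all players of smaller index have value at least $v_i$. So $i$ can profit only as the head, hence not before round $i$, and no deviation helps it. An active member learns nothing before its first positive bid. If that bid is in block $b\le S$, then whatever it does later, it earns at most $a^{-b}$ in states $s\le b$ and at most \eqref{eq:punish} in the others. The same calculation applies.

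\subsection{A Matching Upper Bound}

Consecutive blocks above differ in size by a factor of about $S^2$. One factor $S$ makes the rates drop, and the other makes each block outweigh its predecessors. The next proof shows that both are needed, which explains the constant $\frac12$.

\begin{theorem}\label{thm:upper}
Suppose that slots are sold best first. For every distribution of types, every announcement policy and every tie-breaking rule, every Bayes-Nash equilibrium satisfies
\[
\Opt\le\Bigl(\frac12+o(1)\Bigr)\frac{\ln n}{\ln\ln n}\,W,
\]
where the $o(1)$ term depends only on $n$.
\end{theorem}
\begin{proof}
Let $\Lambda=\ln n/(\ln\ln n)^3$, with $n$ large enough that $2\le\Lambda\le\sqrt{n/2}$.

\paragraph{Choice of deviations.}
Call an index $k\ge1$ \emph{steep} if $k\beta_k\le B(k)/\Lambda$. Let $e_1$ be the first steep index, and let $e_{\ell+1}$ be the first steep index $k$ with $B(k)>\Lambda B(e_\ell)$. This gives a possibly empty sequence $e_1<\dots<e_L$. For consecutive terms,
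\[
(\Lambda-1)B(e_\ell)<B(e_{\ell+1})-B(e_\ell)\le e_{\ell+1}\beta_{e_\ell}\le\frac{e_{\ell+1}}{\Lambda e_\ell}B(e_\ell).
\]
Hence $e_{\ell+1}>\Lambda(\Lambda-1)e_\ell$, and
\[
L\le1+\frac{\ln n}{\ln(\Lambda(\Lambda-1))}=\Bigl(\frac12+o(1)\Bigr)\frac{\ln n}{\ln\ln n}.
\]
For each $\ell$, apply Lemma~\ref{lem:bluff} to every player, choosing $\tau=j$ with probability $\beta_j/B(e_\ell)$ for $j\le e_\ell$. Since $\sum_i(v_i-z)^+=\int_z^\infty N(x)\,dx$, summing over the players gives
\begin{equation}\label{eq:P}
\E\int_0^\infty P_\ell(x)\,dx\le W,\qquad\text{where}\quad P_\ell(x)=\frac{N(x)}{B(e_\ell)}\sum_{j\le e_\ell:\ z_j<x}\beta_j^2 .
\end{equation}

\paragraph{A pointwise inequality.}
We claim that for every play and every $x>0$, with $N=N(x)$,
\begin{equation}\label{eq:point}
B(N)\le\sum_{\ell=1}^LP_\ell(x)+2\Lambda D(x)+\Lambda N\beta_N .
\end{equation}
If $N=0$ or $N$ is not steep, the last term suffices. Otherwise let $e=e_\ell$ be the last term of the sequence with $e\le N$. Then $B(N)\le\Lambda B(e)$ by construction, and $B(N)/N\le B(e)/e$ because the rates are non-increasing. Let $C$ be the total rate of the slots $j\le e$ with $z_j<x$, so that $C\ge B(e)-D(x)$. By the Cauchy-Schwarz inequality and the inequality $y^2\ge2y-1$,
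\[
P_\ell(x)\ge\frac{N\,C^2}{e\,B(e)}\ge B(N)\Bigl(\frac C{B(e)}\Bigr)^2\ge B(N)\Bigl(1-\frac{2D(x)}{B(e)}\Bigr)\ge B(N)-2\Lambda D(x).
\]
This proves \eqref{eq:point}.

\paragraph{Price of Anarchy.}
Integrate \eqref{eq:point} and take expectations. By \eqref{eq:layers}, \eqref{eq:P} and Lemma~\ref{lem:flat} with $\eta=\Lambda^{-2}$,
\[
(1-1/\Lambda)\,\Opt\le(L+2\Lambda+4\Lambda\ln\Lambda)\,W .
\]
Since $\Lambda\to\infty$ and $\Lambda\ln\Lambda=o(\ln n/\ln\ln n)$, the theorem follows.
\end{proof}

\subsection{Public Winning Bids}

When winning bids are announced, a player can use them to time its one attempt. We give a rule that does this well against every sequence of bids. We have not tried to optimize the constant.

\begin{theorem}\label{thm:public}
Suppose that slots are sold best first and each announcement includes the winning bid. For every distribution of types and every tie-breaking rule, every Bayes-Nash equilibrium satisfies $\Opt\le96\,W$.
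\end{theorem}
\begin{proof}
Fix a threshold $x>0$. Call round $j$ \emph{cheap} if $z_j<x$. Put $\xi_j=1$ for cheap rounds and $\xi_j=-1$ for the others.

\paragraph{Stopping rule.}
Let $Q_0=0$ and $Q_j=(Q_{j-1}+\xi_j/j)^+$. Let $J=J(x)$ be the first round with $Q_J\ge3/2$, or $\infty$ if there is none. Note that $J(x)$ is non-increasing in $x$. In each round $j\le J$, if the rule has not yet stopped, it stops with probability $h_j=Q_{j-1}/j\le3/4$.

Fix winning bids for which $J<\infty$. Let $r_j$ be the probability of not stopping before round $j$. Let $p_+$ and $p_-$ be the probabilities of stopping in a cheap round and in another round, respectively. We have $2h_j\xi_j\ge Q_j^2-Q_{j-1}^2-1/j^2$, and $r_j$ is non-increasing. Summation by parts gives
\[
p_+-p_-=\sum_{j\le J}r_jh_j\xi_j\ge\frac12r_JQ_J^2-\frac{\pi^2}{12}\ge r_J-\frac{\pi^2}{12}.
\]
Also $p_++p_-\ge1-r_J$. Adding the two inequalities, $p_+\ge\frac12(1-\pi^2/12)>\frac1{12}$.

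Let each player with $v_i>0$ use this rule with threshold $v_i/2$. Lemma~\ref{lem:bluff} gives $\E[w_i]\ge\frac1{24}\E[v_i\beta_{J(v_i/2)}]$. Since $\beta_{J(x/2)}\le\beta_{J(v_i/2)}$ for $x\le v_i$, summing over the players yields
\begin{equation}\label{eq:stop}
\E\int_0^\infty N(x)\,\beta_{J(x/2)}\,dx\le24\,W .
\end{equation}

\paragraph{Rounds before $J$.}
Let $k<J$ be a round, and let $d$ be the number of rounds up to $k$ that are not cheap. If $d<k$, then
\[
\frac32>Q_k\ge\sum_{j=d+1}^k\frac{\xi_j}j\ge\sum_{j=d+1}^k\frac1j-2\sum_{j=d+1}^{2d}\frac1j\ge\ln\frac{k+1}{d+1}-2\ln2 .
\]
As $4e^{3/2}<18$, we get $k\le18(d+1)$, and this also holds if $d=k$. The rates are non-increasing, so summation by parts gives $\sum_{j<J}\beta_j\le18(D(x)+\beta_1)$.

\paragraph{Price of Anarchy.}
Applying the last bound with threshold $x/2$, we obtain
\[
B(N(x))\le18D(x/2)+18\beta_1+N(x)\beta_{J(x/2)} .
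\]
Integrate over $0<x\le\max_iv_i$ and take expectations. The first term gives at most $36W$ by \eqref{eq:layers}, and the third at most $24W$ by \eqref{eq:stop}. Lemma~\ref{lem:bluff} with $\tau=1$ shows that $\beta_1\E[\max_iv_i]\le W+\beta_1\E[z_1]\le2W$. So the second term gives at most $36W$.
\end{proof}

\section{Unsorted Slots}\label{sec:order}

\paragraph{Model.}
We keep the numbering $\beta_1\ge\dots\ge\beta_n$, but the slots are now offered in an arbitrary known order. Values are commonly known, past bids are observed, and bids are real numbers not exceeding the values. A player may abstain in a round, and a slot stays unsold if everyone abstains. Without this option, tie-breaking alone could force the best player to take a worthless slot. We write $H_n=\sum_{k\le n}1/k$.

\begin{theorem}\label{thm:order}
If slots are sold worst first, there is an instance with a pure subgame perfect equilibrium in which $\Opt/W=(1+1/n)H_n-1\ge\ln n-\frac12$. For every order and every instance, every pure Nash equilibrium satisfies $\Opt\le(\ln n+9)\,W$.
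\end{theorem}
\begin{proof}
We begin with the example.

\paragraph{Lower bound.}
The values are $1,\dots,n$, and $\beta_k=1/k$. When $k$ slots are left, the one on sale has rate $1/k$. We define strategies by induction on $k$. They depend only on $k$ and on the set $R$ of remaining values. Call $(R,k)$ \emph{regular} in the following two cases.
\begin{itemize}
\item $R=\{1,\dots,k\}$. The highest player bids its value, and the others abstain.
\item $R=\{l,\dots,l+k\}$ for some $l\ge1$. The highest and the lowest player bid their values, and the others abstain.
\end{itemize}
In both cases the highest player wins and earns exactly 1, and no other player can change the winner. If the highest player deviates and loses, the slot stays unsold in the first case and goes to the lowest player in the second. The next pair is again regular, so the deviator earns 1, or 0 if no slot is left.

For any other pair we need some pure equilibrium of the current round, given the continuation. We find one by an ascending procedure, as in \cite{PST}. Start with everyone abstaining. While some player whose value exceeds all current bids strictly gains by bidding its value, add that bid. At the end, the winner (if any) prefers winning to the outcome it displaced. Lower players cannot change the winner, and higher players do not want to. This completes a subgame perfect equilibrium.

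On its path, the player of value $k$ receives the slot of rate $1/k$. So $W=n$, whereas $\Opt=\sum_k(n+1-k)/k=(n+1)H_n-n$.

\paragraph{A potential for the upper bound.}
Fix a pure Nash equilibrium. Let $y_j$ be the value of the winner of slot $j$, or 0 if the slot is unsold. Let $V(k)$ be the sum of the $k$ largest values. We claim that for every $c>0$ and every set $F$ of slots of rate at least $c$,
\begin{equation}\label{eq:F}
V(|F|)\le\frac Wc+2\sum_{j\in F}y_j+\sum_{i:\ cv_i\le2u_i}v_i .
\end{equation}
Before each round, let $m$ be the number of slots of $F$ still to be offered, and let $\Phi$ be the sum of the $m$ largest remaining values. Then $\Phi$ starts at $V(|F|)$ and ends at 0. We bound its decrease in each round with $m\ge1$.

Suppose player $i$ wins a slot outside $F$. Then $\Phi$ decreases by $(v_i-t)^+$, where $t$ is the $m$-th largest value among the other remaining players. If $v_i>t$, player $i$ could instead bid slightly more than $t$ on the $m$ remaining slots of $F$, and abstain elsewhere. At most $m-1$ rivals can match this bid, so it would win one of them. Hence $u_i\ge c(v_i-t)^+$. These rounds contribute at most $\sum_iu_i/c\le W/c$.

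Suppose a slot $j\in F$ is offered. Then $\Phi$ decreases by $\max\{y_j,t\}$, where $t$ is now the $m$-th largest remaining value. If $t\le2y_j$, the second term of \eqref{eq:F} pays for this. Otherwise each of the $m$ highest remaining players $i$ could win slot $j$ at price at most $y_j<v_i/2$, so $cv_i\le2u_i$. We charge the decrease $t\le v_i$ to one of them. The charged players can be chosen distinct: going through $F$ backwards in time, a round has $m$ candidates, of which at most $m-1$ have been used. This proves \eqref{eq:F}.

\paragraph{Price of Anarchy.}
With $F_c=\{j:\beta_j\ge c\}$, we have $\Opt=\int_0^{\beta_1}V(|F_c|)\,dc$. By \eqref{eq:F}, the range $c\ge\beta_1/n$ contributes at most
\[
W\ln n+2\sum_j\beta_jy_j+2\sum_iu_i\le(\ln n+4)\,W .
\]
The range $c<\beta_1/n$ contributes at most $\beta_1V(1)$. By \eqref{eq:F} with $F=\{1\}$ and $c=\beta_1$, this is at most $5W$.
\end{proof}

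\section{Conclusion}
The constant guarantee for sequential sponsored search does not extend to correlated values when prices are public, and it does not extend to arbitrary selling orders. The auctioneer can avoid both failures by selling the best slots first and announcing the winning bids. Our bad equilibria rely on players taking turns at low prices, and we do not know whether stronger refinements exclude them. We also leave open the best constant in Theorem~\ref{thm:public}, and the PoA of mixed and Bayesian equilibria when the slots are unsorted.

\end{document}
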